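# Heated projection-posteriors give shorter credible intervals in monotone regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A credible interval for a monotone regression function at a point can be formed by projecting conjugate posterior draws on the monotone functions, and its level can be recalibrated to meet a coverage target. Once the level is recalibrated, nothing fixes the spread of the posterior. We ask which spread gives the shortest interval, multiplying the posterior standard deviations by a "temperature" $\tau$ before projecting. If the regression function has a positive derivative at the point, every fixed $\tau$ admits a nuisance-free recalibration, and the limiting length in units of $n^{-1/3}$ tends to zero like $\tau^{-1/3}$. Thus a more diffuse posterior gives the same coverage with an arbitrarily shorter interval. If $\tau\to\infty$ with $n$ and the prior is sufficiently fine and diffuse, central posterior quantiles are asymptotically kernel estimators with a universal kernel. For a twice differentiable regression function and a differentiable design density, this gives exact limiting coverage with length of order $(n\tau)^{-1/3}$ when $\tau\ll n^{1/5}$. This threshold is sharp in general, and two temperatures together attain the order $n^{-2/5}$. The price is sensitivity to kinks of relative size $1/\tau$. With normal errors, no interval that tolerates such kinks has length of smaller order.

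*MSC2020 subject classifications.* Primary 62G08, 62F15, 62G15; secondary 62G20.

*Key words and phrases.* Monotone regression, projection-posterior, coverage, recalibration, tempering, Chernoff's distribution.

## 1. Introduction

Consider the model $Y=f(X)+\varepsilon$, where $X$ takes values in $[0,1]$, the function $f$ is nondecreasing, and $\varepsilon$ is centered with variance $\sigma^2$. We are concerned with interval estimation of $f(x_0)$ at an interior point. A convenient Bayesian method ignores the order restriction in the prior and then replaces each posterior draw by its isotonic regression. In this paper, we study how the length of the resulting interval depends on the spread of the posterior that is projected.

When $f'(x_0)>0$, the isotonic estimator converges at the rate $n^{-1/3}$ to a multiple of the Chernoff distribution (Brunk [4], Groeneboom [9]). The multiple involves $f'(x_0)$, so there has been much interest in intervals that avoid estimating it. Banerjee and Wellner [3] and Banerjee [1] inverted likelihood ratio tests, and Deng et al. [8] studentized by the length of the fitted block. These intervals have length of order $n^{-1/3}$. That order cannot be improved if coverage is required over all monotone functions; see Cai et al. [6].

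Faster rates are possible at smooth functions. Mammen [16] combined isotonization with kernel smoothing, and Groeneboom and Jongbloed [11] built bootstrap intervals around a smoothed isotonic estimator. Bühlmann and Yu [5] explained how bagging smooths a cube-root estimator. Banerjee et al. [2] showed that averaging isotonic estimators over $m$ subsamples gives a normal limit and gains a factor $m^{-1/6}$, at the cost of superefficiency. Jun et al. [12] obtained faster rates for cube-root problems, including isotonic ones, from the mean of a tempered quasi-posterior.

On the Bayesian side, Lin and Dunson [14] projected Gaussian process posteriors on the monotone functions. Chakraborty and Ghosal [7] used a step-function prior and found that the limiting coverage of projection-posterior intervals is free of nuisance parameters. Any target coverage can therefore be met by changing the credibility. Wang and Ghosal [21] treated several predictors, and Groeneboom and Jongbloed [10] interpreted the method as a percentile bootstrap. In generalized Bayesian inference, the posterior spread is usually tuned so that credibility and coverage agree (Syring and Martin [19]).

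Our question arises from the recalibration in [7]. If credibility need not equal coverage, the posterior variance is no longer tied to the sampling variance. *Which posterior spread gives the shortest recalibrated interval?* We multiply the posterior standard deviations by $\tau\ge1$ before projecting, so that $\tau=1$ is the method of [7].

We find that no finite temperature is best. Under the assumptions of [7], each fixed $\tau$ has a universal recalibration, and the limiting length is proportional to $\tau^{-1/3}$ for large $\tau$. The heated projection-posterior is wider than the original by a factor of order $\tau^{2/3}$. However, a central slice with credibility of order $1/\tau$ already has the required coverage. The reason is that the added noise lengthens the blocks of the isotonic regression, and the posterior averages that noise out.

For $\tau\to\infty$, we obtain a linear expansion of the central quantiles. If the regression function is smooth enough for the bias to be negligible, the recalibration table of [7] reduces to the normal table and one universal constant. Replacing that constant by $(2\pi)^{-1/2}$ gives a conservative interval that needs no special table. For slowly growing $\tau$, this interval remains valid at smooth flat points of any finite order, and its length adapts to that order. We also find the temperature at which coverage fails and the loss of coverage caused by a kink.

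The closest earlier results are those of [12] and [2], and our $\tau^2$ plays the role of $m$ in the latter. We do not claim the rate $n^{-2/5}$, or the idea that tempering smooths, as new. In those papers a point estimator is smoothed and its sampling distribution is then approximated separately. Here the quantiles of the projection-posterior supply the center, the bandwidth and the standard error together. Neither $f'(x_0)$ nor the design density is estimated.

Section 2 describes the assumptions and the heated posterior. Section 3 contains the results, and Section 4 discusses computation. Proofs are in Section 5, with auxiliary lemmas in the Appendix.

## 2. Notation, assumptions and the prior

We write $a_n\ll b_n$ if $a_n/b_n\to0$, and $a_n\asymp b_n$ if the ratio is bounded away from zero and infinity. Weak convergence is denoted by $\rightsquigarrow$, the length of an interval by $|I|$, and the norm of $\mathbb L_2(\mathbb R)$ by $\|\cdot\|_2$. The standard normal distribution function is $\Phi$, and $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. Positive constants $c,C$ may change from line to line. The data are $D_n=((X_i,Y_i):i\le n)$, with true law $\mathrm P_0$.

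**Assumption D.** The $X_i$ are i.i.d. with distribution function $G$ and a positive continuous density $g$ on $[0,1]$. The responses are $Y_i=f_0(X_i)+\varepsilon_i$. The errors are i.i.d., sub-Gaussian and independent of the $X_i$, with mean $0$ and variance $\sigma_0^2>0$. The function $f_0:[0,1]\to\mathbb R$ is nondecreasing, and $f_0'(x_0)>0$ exists at the given $x_0\in(0,1)$.

Put $U_i=G(X_i)$, $u_0=G(x_0)$, $F=f_0\circ G^{-1}$ and $d=F'(u_0)=f_0'(x_0)/g(x_0)$. Differentiability at $u_0$ and monotonicity give
$$c|u-u_0|\le|F(u)-F(u_0)|\le C|u-u_0|,\qquad u\in[0,1].\tag{2.1}$$

Let $I_j=((j-1)/J,j/J]$ contain $N_j$ predictors, with mean response $\bar Y_j$. As in [7], the prior is $f=\sum_{j\le J}\theta_j\mathbb 1_{I_j}$ with independent $\theta_j\sim\mathrm N(\zeta_j,\sigma^2\lambda_j^2)$. The $\zeta_j$ are uniformly bounded, and $\lambda_{\min}=\min_j\lambda_j$ is bounded away from zero. The marginal maximum likelihood estimator of $\sigma^2$ is
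$$\hat\sigma^2=\frac1n\sum_j\Big\{\sum_{i:X_i\in I_j}(Y_i-\bar Y_j)^2+\frac{N_j(\bar Y_j-\zeta_j)^2}{1+N_j\lambda_j^2}\Big\}.$$
The *heated posterior* $\Pi_\tau$ plugs in $\tau\hat\sigma$ for $\sigma$. Under it, the $\theta_j$ are independent, with
$$\theta_j\sim\mathrm N\Big(\hat\theta_j,\frac{\tau^2\hat\sigma^2}{N_j+\lambda_j^{-2}}\Big),\qquad\hat\theta_j=\frac{N_j\bar Y_j+\zeta_j\lambda_j^{-2}}{N_j+\lambda_j^{-2}}.$$
Let $f^*$ be the step function whose heights are the isotonic regression of $(\theta_j)$ with weights $(N_j)$. Let $Q_{n,\tau}(\cdot)$ be the quantile function of $f^*(x_0)$ under $\Pi_\tau$. We study the intervals
$$I_{n,\tau}(s)=\big[Q_{n,\tau}(1/2-s/\tau),\ Q_{n,\tau}(1/2+s/\tau)\big],\qquad0<s<\tau/2,$$
whose credibility is $2s/\tau$. The quantities $J$, $\tau$, $\zeta_j$ and $\lambda_j$ are deterministic and may depend on $n$.

**Assumption P.** We have $\tau\ge1$, $\ n^{1/3}\tau^{4/3}\log(2\tau)\ll J\le n^{2/3}$, and $J\ll\lambda_{\min}^2n^{2/3}\tau^{-1/3}$.

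For fixed $\tau$ and bounded $\lambda_j$, this is the range $n^{1/3}\ll J\ll n^{2/3}$ of [7]. In general it forces $\tau\ll n^{1/4}$. Bounded $\lambda_j$ with $J\asymp n^{3/5}$ are allowed for all $\tau\le n^{1/5}/\log n$. The choices $J=\lfloor n^{2/3}\rfloor$ and $\lambda_j^2=n^{1/12}$ are allowed for all $\tau\le n^{1/4}/\log n$.

The following scales enter the analysis but not the construction:
$$h=\Big(\frac{4\tau^2\sigma_0^2}{nd^2}\Big)^{1/3},\qquad\delta=\frac{\sigma_0}{\sqrt{nh}}=\Big(\frac{\sigma_0^2d}{2n\tau}\Big)^{1/3}.$$
They satisfy $dh=2\tau\delta$. Let $\Gamma(r)=F(u_0+r)-F(u_0)-dr$ when $u_0+r\in[0,1]$, and $\Gamma(r)=0$ otherwise. We measure the departure from linearity by
$$\omega=\sup_{t\ne0}\frac{|\Gamma(ht)|}{|t|(1+|t|)}.$$
Since $\Gamma(r)/r$ is bounded and vanishes as $r\to0$, we always have $\omega\ll h$.

## 3. Coverage and length of heated credible intervals

Let $W,W_1$ be independent two-sided standard Brownian motions. For a continuous function $w$ of at most linear growth, define
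$$\mathcal Z(w)=\mathrm P\Big(\min_{t\ge0}\{W(t)+t^2+w(t)\}\le\min_{t\le0}\{W(t)+t^2+w(t)\}\Big).$$
Put $Z_\tau=\mathcal Z(W_1/\tau)$. The law of $Z_1$ is the Bayes–Chernoff distribution of [7].

Let $M=\min_{t\ge0}\{W(t)+t^2\}$. The minimizer $T$ is almost surely unique ([13], Lemma 2.6). By Lemma A.3 and its proof, $T$ has all moments and $M$ has a bounded density $m$. Define
$$k(t)=\mathrm E\big[m(M)\mathbb 1\{T>|t|\}\big],\qquad c_0=\int k,\qquad K=k/c_0.$$
Then $K$ is a bounded, symmetric, unimodal probability density with all moments. Lemma 5.3 shows that
$$0<\|k\|_2<(2\pi)^{-1/2}.\tag{3.1}$$

The first result needs no smoothness beyond Assumption D.

**Theorem 3.1.** *Fix $\tau\ge1$ and $\alpha\in(0,1)$, and let Assumptions D and P hold.*

(a) *For $0<s<\tau/2$,*
$$\mathrm P_0\big(f_0(x_0)\in I_{n,\tau}(s)\big)\to\mathrm P\big(\tau|Z_\tau-1/2|\le s\big).$$
*The limit is $1-\alpha$ for exactly one value $s=s_\tau$, which depends only on $\tau$ and $\alpha$.*

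(b) *We have $(n/(\sigma_0^2d))^{1/3}|I_{n,\tau}(s_\tau)|\rightsquigarrow\Lambda_\tau$, where $\Lambda_\tau>0$ almost surely and its law depends only on $\tau$ and $\alpha$.*

(c) *As $\tau\to\infty$, $\ s_\tau\to z_{\alpha/2}\|k\|_2$ and $(2\tau)^{1/3}\Lambda_\tau\to2z_{\alpha/2}\|K\|_2$ in probability.*

In particular, for every $\epsilon>0$ there is a fixed $\tau$, depending only on $\epsilon$ and $\alpha$, such that
$$\limsup_n\mathrm P_0\big(|I_{n,\tau}(s_\tau)|>\epsilon|I_{n,1}(s_1)|\big)\le\epsilon$$
for every distribution satisfying Assumption D. Both intervals have limiting coverage $1-\alpha$, and the second is the recalibrated interval of [7].

We now let the temperature grow. Put
$$\xi_n=\frac1{\sigma_0\sqrt{nh}}\sum_{i=1}^nK\Big(\frac{U_i-u_0}h\Big)\varepsilon_i,\qquad B_n=\int K(t)\Gamma(ht)\,dt.$$
Lyapunov's theorem gives $\xi_n\rightsquigarrow\mathrm N(0,\|K\|_2^2)$, and clearly $B_n=O(\omega)$.

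**Theorem 3.2.** *Let Assumptions D and P hold, and let $\tau\to\infty$.*

(a) *With $Z=\arg\min\{W(t)+t^2\}$, for every $y\in\mathbb R$,*
$$\Pi_\tau\big(f^*(x_0)\le f_0(x_0)+y\tau\delta\mid D_n\big)\to_{\mathrm P_0}\mathrm P(2Z\le y).$$

(b) *For every $s\in\mathbb R$,*
$$Q_{n,\tau}(1/2+s/\tau)=f_0(x_0)+\delta\xi_n+B_n+s\delta/c_0+o_{\mathrm P_0}(\delta+\omega).\tag{3.2}$$

*The conclusions also hold for a uniformly bounded sequence of nondecreasing functions $f_0$, differentiable or not, if (2.1) holds with fixed constants and $\omega\ll h$ for a fixed $d>0$.*

By (a), the heated projection-posterior has a deterministic Chernoff shape, in contrast with the random limit at $\tau=1$. By (b), its median is asymptotically a kernel estimator in the variable $G(x)$. The bandwidth $h$ depends on the unknown slope and is selected by the projection itself. The term $s\delta/c_0$ shows that the nearby quantiles measure the standard error of this estimator up to a universal factor.

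Write $\mathcal P(z,\vartheta)=\Phi(z-\vartheta)-\Phi(-z-\vartheta)$. We shall use the condition
$$\Gamma(r)=\tfrac12F''r^2+o(r^2),\qquad r\to0.\tag{3.3}$$
It holds with $F''=(f_0''g-f_0'g')(x_0)/g^3(x_0)$ whenever $f_0''(x_0)$ and $g'(x_0)$ exist.

**Corollary 3.3.** *Let Assumptions D and P hold, with $\tau\to\infty$ and $s>0$.*

(a) *If $\omega\ll\delta$, then*
$$\mathrm P_0\big(f_0(x_0)\in I_{n,\tau}(s)\big)\to2\Phi(s/\|k\|_2)-1,\qquad|I_{n,\tau}(s)|/\delta\to_{\mathrm P_0}2s/c_0.$$
*This applies if $\Gamma(r)=O(|r|^\beta)$ for some $1<\beta\le2$ and $\tau\ll n^{(\beta-1)/(2\beta+1)}$.*

(b) *Suppose that (3.3) holds and $\tau^5/n\to\ell$. If $\ell<\infty$, the coverage tends to $\mathcal P(s/\|k\|_2,\vartheta)$, where*
$$\vartheta=\frac{F''\int t^2K(t)\,dt}{\|K\|_2}\Big(\frac{4\ell\sigma_0^2}{d^5}\Big)^{1/3}.$$
*If $\ell=\infty$ and $F''\ne0$, the coverage tends to zero.*

Thus, under (a), credibility $2z_{\alpha/2}\|k\|_2/\tau$ gives limiting coverage $1-\alpha$. The length is of order $(n\tau)^{-1/3}$, which can be brought arbitrarily close to the usual rate $n^{-\beta/(2\beta+1)}$ for smoothness $\beta$. At the critical temperature, the bias can be removed by a generalized jackknife of the kind used by Schucany and Sommers [18].

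**Corollary 3.4.** *Let Assumptions D and P and condition (3.3) hold, with $\tau\asymp n^{1/5}$. Put $\tilde k(t)=\frac43k(t)-\frac16k(t/2)$. Consider the interval with center*
$$\tfrac43Q_{n,\tau}(1/2)-\tfrac13Q_{n,2^{3/2}\tau}(1/2)$$
*and the same length as $I_{n,\tau}(z_{\alpha/2}\|\tilde k\|_2)$. Its coverage tends to $1-\alpha$, and its length is of exact order $n^{-2/5}$ in probability.*

By (3.1), the choice $s=z_{\alpha/2}/\sqrt{2\pi}$ is conservative in Corollary 3.3(a). This choice also works where the derivative vanishes.

**Theorem 3.5.** *In Assumption D, replace the condition on $f_0'(x_0)$ by*
$$F(u_0+r)-F(u_0)=d\operatorname{sgn}(r)|r|^q+O(|r|^{q+1})$$
*for some $d>0$ and $q\ge1$. Let Assumption P hold, with $J=O(\lambda_{\min}^2\sqrt n)$ and $1\ll\tau\ll n^{1/(2q+3)}$. Then the coverage of $I_{n,\tau}(z_{\alpha/2}/\sqrt{2\pi})$ converges to a limit greater than $1-\alpha$. Its length, multiplied by $(n^q\tau)^{1/(2q+1)}$, converges in probability to a positive constant.*

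The choices $\tau=\log n$, $J=\lceil n^{2/5}\rceil$ and a fixed prior variance satisfy these conditions for all $q$ at once. The resulting interval does not involve $q$, and its length is of smaller order than the rate $n^{-q/(2q+1)}$ of the isotonic estimator.

These gains cannot be uniform over monotone functions, and the last result quantifies the cost. Fix $G$, the error law and $a,d>0$. Let $\mathcal F_n(a)$ consist of those $f_0$ for which $F$ is absolutely continuous, $|F(u_0)|\le1$, and $|F'-d|\le ad/\tau$ almost everywhere.

**Proposition 3.6.** *Let the design and errors be as in Assumption D, let Assumption P hold, and let $\tau\to\infty$.*

(a) *With $\vartheta_0=2\int|t|K(t)\,dt/\|K\|_2$,*
$$\inf_{f_0\in\mathcal F_n(a)}\mathrm P_0\big(f_0(x_0)\in I_{n,\tau}(s)\big)\to\mathcal P(s/\|k\|_2,\,a\vartheta_0),$$
*and $|I_{n,\tau}(s)|/\delta\to2s/c_0$ in probability uniformly over $\mathcal F_n(a)$.*

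(b) *Suppose that the errors are normal and $\alpha<1/2$. For large $n$, every interval with coverage at least $1-\alpha$ throughout $\mathcal F_n(a)$ has length at least $(3a)^{1/3}(1-2\alpha)^{2/3}\delta$ with probability at least $1/2-\alpha$ when $F(u)=d(u-u_0)$.*

Hence a heated interval with a suitably enlarged $s$ is uniformly valid and rate optimal when the slope varies by a relative amount of order $1/\tau$. For any fixed $s$, its worst-case limiting coverage tends to zero as $a\to\infty$.

## 4. Computation

Each draw of $f^*$ takes $O(J)$ operations with the pool-adjacent-violators algorithm. Suppose that we use $L\gg\tau^2$ draws. By the Dvoretzky–Kiefer–Wolfowitz inequality, for any $\epsilon>0$ the empirical quantile at $1/2+s/\tau$ lies between the exact quantiles at $1/2+(s\pm\epsilon)/\tau$ with probability tending to one. The limiting statements about intervals therefore hold for empirical quantiles as well.

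Exact calibration at a growing temperature requires the single number
$$\|k\|_2^2=2\,\mathrm E\big[m(M)m(M')\min(T,T')\big],$$
where $(T',M')$ is an independent copy of $(T,M)$. Groeneboom [9] expressed the joint law of $(T,M)$ through Airy functions. We have not evaluated this constant numerically, and we make no claim about finite-sample performance. The interval of Theorem 3.5 does not require it.

## 5. Proofs

To include Theorem 3.5, we work with a general $q\ge1$ and put $p=q+1$. All other results concern $q=1$. Define $h$, $\delta$, $\Gamma$ and $\omega$ by
$$\delta=\frac{\sigma_0}{\sqrt{nh}},\qquad dh^q=p\tau\delta,$$
$$\Gamma(r)=F(u_0+r)-F(u_0)-d\operatorname{sgn}(r)|r|^q,\qquad\omega=\sup_{t\ne0}\frac{|\Gamma(ht)|}{|t|^q(1+|t|)},$$
again with $\Gamma(r)=0$ if $u_0+r\notin[0,1]$. Replace $t^2$ by $|t|^p$ in the definitions of $\mathcal Z,M,T,k,c_0$ and $K$. In every case considered, (2.1) holds with $|u-u_0|^q$, we have $\omega\ll h^q$, and
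$$h^{2q+1}\asymp\frac{\tau^2}n\ll\frac1\tau,\qquad\tau\delta\to0,\qquad Jh\gg\tau^2\log(2\tau),\qquad\frac J{n\lambda_{\min}^2}\ll\delta.\tag{5.1}$$

Let $\iota(t)=t$ and $\|w\|_*=\sup_t|w(t)|/(1+|t|)^{p+2}$. Let $\mathbb B$ be the space of continuous $w$ with $w(0)=0$ and $w(t)=o(|t|^{p+2})$ at infinity. The class $\mathcal C$ of $C^1$ functions with compact support in $\mathbb R\setminus\{0\}$ is dense in $\mathbb B$. The linear functional
$$\mu(w)=\mathrm E\big[m(M)\{w(T)-w(-T)\}\big]$$
satisfies $|\mu(w)|\le C\|w\|_*$. For absolutely continuous $w$ whose derivative grows at most polynomially, $\mu(w)=\int kw'$.

Put $j_0=\lceil x_0J\rceil$. For $0\le l\le J$, let $\sum^l$ mean $\sum_{j=j_0}^l$ if $l\ge j_0$, and $-\sum_{j=l+1}^{j_0-1}$ otherwise. Define
$$r_l=\frac{G(l/J)-u_0}h,\qquad n_l=\frac1{nh}\sum\nolimits^lN_j,\qquad t_l=\frac{\hat\sigma^2}{\sigma_0^2nh}\sum\nolimits^l\frac{N_j^2}{N_j+\lambda_j^{-2}},$$
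$$V_l=\frac1{\sigma_0\sqrt{nh}}\sum\nolimits^lN_j\big(\hat\theta_j-f_0(x_0)\big),\qquad\Psi_l(z)=\frac{V_l-zn_l}\tau.$$
All bins are nonempty with probability tending to one, by Lemma A.1. The min–max formula for isotonic regression ([17], Theorem 1.4.4) then shows that $f^*(x_0)\le y$ if and only if the minimum of $\sum^lN_j(\theta_j-y)$ over $l\ge j_0$ is at most its minimum over $l<j_0$. Since the posterior is Gaussian,
$$\Pi_\tau\big(f^*(x_0)\le f_0(x_0)+z\delta\mid D_n\big)=\mathrm P\Big(\min_{l\ge j_0}\{W(t_l)+\Psi_l(z)\}\le\min_{l<j_0}\{W(t_l)+\Psi_l(z)\}\,\Big|\,D_n\Big),\tag{5.2}$$
where $W$ is independent of the data.

With $\chi_i(t)=\mathbb 1\{U_i\le u_0+ht\}-\mathbb 1\{U_i\le u_0\}$, let
$$\nu_n(t)=\frac1{\sigma_0\sqrt{nh}}\sum_i\varepsilon_i\chi_i(t),\qquad b_n(t)=\frac1\delta\int_0^t\Gamma(hr)\,dr.$$
Then $\mu(\nu_n)=c_0\xi_n$ almost surely, $\mu(b_n)=c_0B_n/\delta$, and $\mu(\iota)=c_0$.

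For $z=O(\tau)$, Lemma 5.1 below gives, uniformly in $l$,
$$\Psi_l(z)=|t_l|^p+\tau^{-1}\{\nu_n(r_l)+b_n(r_l)-zr_l\}+o_{\mathrm P_0}(1/\tau)(1+|r_l|)^p.\tag{5.3}$$
By (2.1), $|r_l|^p+b_n(r_l)/\tau\ge c|r_l|^p$. Also $\sup_t|\nu_n(t)|/(1+|t|)$ is bounded in probability. Hence, for a sufficiently large constant $R$,
$$\Psi_l(z)\ge t_l^2/R-R\quad\text{for all }l\tag{5.4}$$
with probability arbitrarily close to one for large $n$.

**Proof of Theorem 3.2.** We prove (b) for general $q$. Put $\kappa=\delta+\omega$ and $\gamma=\kappa/(\tau\delta)$, so that $1/\tau\le\gamma\to0$. Fix $y\in\mathbb R$, take $z=y\kappa/\delta$, and let
$$w_n=(\delta/\kappa)(\nu_n+b_n)-y\iota.$$
The middle term of (5.3) is then $\gamma w_n(r_l)$.

The derivative of $(\delta/\kappa)b_n$ is bounded by $|t|^q(1+|t|)$, so these functions form a totally bounded subset of $\mathbb B$. By Lemma 5.1(c), $\nu_n$ converges weakly to an element of $\mathbb B$. For every $\epsilon>0$ there is therefore a finite set $\mathcal C_\epsilon\subset\mathcal C$ such that, with probability at least $1-\epsilon$ for large $n$, some $\phi\in\mathcal C_\epsilon$ has $\|w_n-\phi\|_*\le\epsilon$. For this $\phi$, (5.3) and Lemma 5.1(a) give
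$$\max_l\frac{\big|\Psi_l(z)-|t_l|^p-\gamma\phi(t_l)\big|}{(1+|t_l|)^{p+2}}\le\gamma\{2\epsilon+o_{\mathrm P_0}(1)\}.$$

On the event (5.4), apply Lemma 5.2 with $\psi=\gamma\phi$, $\eta=C/(Jh)$ and $A=c/h$. By (5.1), the terms involving $\eta$ and $A$ are $o(1/\tau)$. Thus (5.2) differs from $\mathcal Z(\gamma\phi)$ by at most $\gamma\{C_R\epsilon+o_{\mathrm P_0}(1)\}$, where $C_R$ does not depend on $\epsilon$.

By Lemma 5.3, $\mathcal Z(\gamma\phi)=1/2-\gamma\mu(\phi)+o(\gamma)$, uniformly over the finite set $\mathcal C_\epsilon$. Moreover $|\mu(\phi)-\mu(w_n)|\le C\epsilon$. Letting $\epsilon\to0$ and then $R\to\infty$, we obtain
$$\Pi_\tau\big(f^*(x_0)\le f_0(x_0)+y\kappa\mid D_n\big)=\frac12+\gamma c_0\Big\{y-\frac{\delta\xi_n+B_n}\kappa\Big\}+o_{\mathrm P_0}(\gamma).\tag{5.5}$$
Without its remainder, the right side equals $1/2+s/\tau$ at
$$y_n=(\delta\xi_n+B_n+s\delta/c_0)/\kappa,$$
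which is bounded in probability. The left side is nondecreasing in $y$. Applying (5.5) on a fine finite grid shows that $(Q_{n,\tau}(1/2+s/\tau)-f_0(x_0))/\kappa-y_n\to0$ in probability. This is (3.2).

For (a), take $z=y\tau$ and $\psi=-y\iota$ in Lemma 5.2. Since $\|\nu_n+b_n\|_*/\tau\to0$ in probability, (5.2) converges in probability to $\mathcal Z(-y\iota)$. For $q=1$, the minimizer of $W(t)+t^2-yt$ is distributed as $Z+y/2$, and $Z$ is symmetric. Hence the limit is $\mathrm P(2Z\le y)$.

The proof, including the lemmas, uses $f_0$ only through its monotonicity, a bound on $|f_0|$, the constants in (2.1) and the relation $\omega\ll h^q$. This gives the assertion about sequences. □

**Proof of Theorem 3.1.** Put $H_\tau(z)=\mathcal Z((W_1-z\iota)/\tau)$. For fixed $\tau$ we have $h\asymp\delta$, so $\|b_n\|_*\to0$. By the almost sure representation theorem ([20], Theorem 1.10.4), we may suppose that the convergences in Lemma 5.1 hold almost surely.

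Fix $z$. At almost every sample point, (5.4) then holds for all large $n$ with a finite $R$. The mesh of the grid $(t_l)$ tends to zero, and
$$\Psi_l(z)-t_l^2-\{W_1(t_l)-zt_l\}/\tau\to0$$
uniformly for $t_l$ in compact sets. For almost every path of $W$, the minimizers in (5.2) stay bounded, so the two minima converge to their continuous counterparts. These are unequal with conditional probability one, by Lemma 5.4. Hence (5.2) converges to $H_\tau(z)$.

The same lemma shows that $H_\tau$ is a continuous, strictly increasing distribution function. Therefore
$$\big(Q_{n,\tau}(1/2\pm s/\tau)-f_0(x_0)\big)/\delta\rightsquigarrow H_\tau^{-1}(1/2\pm s/\tau)$$
jointly. The limiting interval contains zero exactly when $|H_\tau(0)-1/2|\le s/\tau$. As $Z_\tau=H_\tau(0)$ has a continuous, strictly increasing distribution function on $[0,1]$, part (a) follows. So does (b), with
$$\Lambda_\tau=(2\tau)^{-1/3}\big\{H_\tau^{-1}(1/2+s_\tau/\tau)-H_\tau^{-1}(1/2-s_\tau/\tau)\big\}.$$

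For (c), fix a path of $W_1$ and let $w=W_1-z\iota$. There is an $R$ such that $t^2+w(t)/\tau\ge t^2/R-R$ for all $t$ and all $\tau\ge1$. For $\phi\in\mathcal C$ and large $\tau$, Lemma 5.2 with $\eta=0$ and $A=\infty$ gives
$$|\mathcal Z(w/\tau)-\mathcal Z(\phi/\tau)|\le C_R\|w-\phi\|_*/\tau.$$
Lemma 5.3 and the density of $\mathcal C$ now yield, almost surely for all $z$,
$$\tau\{H_\tau(z)-1/2\}\to c_0z-\mu(W_1).$$
The variable $\mu(W_1)$ is centered normal with variance $2\mathrm E[m(M)m(M')\min(T,T')]=\|k\|_2^2$. Taking $z=0$ shows that $s_\tau\to z_{\alpha/2}\|k\|_2$. By monotonicity,
$$H_\tau^{-1}(1/2\pm s_\tau/\tau)\to\{\mu(W_1)\pm z_{\alpha/2}\|k\|_2\}/c_0,$$
which proves (c). □

**Lemma 5.1.** *The following statements hold.*

(a) *We have $\max_l(|t_l-r_l|+|n_l-r_l|)/(1+|r_l|)=o_{\mathrm P_0}(1/\tau)$. With probability tending to one, $\max_l(t_l-t_{l-1})\le C/(Jh)$ and $\min(-t_0,t_J)\ge c/h$.*

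(b) *We have $\max_l\big|V_l-\tau|r_l|^p-b_n(r_l)-\nu_n(r_l)\big|/(1+|r_l|)^p=o_{\mathrm P_0}(1)$.*

(c) *We have $\nu_n\rightsquigarrow W_1$ in the norm $\sup_t|w(t)|/(1+|t|)$.*

**Proof.** Put $\eta_0=1/(Jh)$, so that $\eta_0\ll\tau^{-2}$. The sums $\sum^l$ start at $G((j_0-1)/J)$, whereas the $\chi_i$ start at $u_0$. The interval between these two points contains $O_{\mathrm P_0}(n/J)$ of the $U_i$. It contributes $O_{\mathrm P_0}(\eta_0)=o_{\mathrm P_0}(1/\tau)$ to $n_l$. Through the errors and through $F$, it contributes $O_{\mathrm P_0}(\eta_0^{1/2}+\tau\eta_0^p)=o_{\mathrm P_0}(1)$ to $V_l$. We may therefore ignore it.

By Lemma A.2, uniformly in $l$,
$$\frac1{nh}\sum_i\chi_i(r_l)=r_l+O_{\mathrm P_0}(\delta)(1+|r_l|),$$
and $\delta\ll1/\tau$. By Lemma A.1 and (5.1),
$$t_l=n_l\big\{1+O_{\mathrm P_0}\big(n^{-1/3}+J/(n\lambda_{\min}^2)\big)\big\}=n_l\{1+o_{\mathrm P_0}(1/\tau)\}$$
uniformly. Together with $N_j\asymp n/J$, this proves (a).

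For (b), Lemma A.1 gives $|N_j(\hat\theta_j-\bar Y_j)|\le C\lambda_{\min}^{-2}$ with probability tending to one. The sum $\sum^l$ has at most $CJh(1+|r_l|)$ terms. Replacing $\hat\theta_j$ by $\bar Y_j$ thus changes $V_l$ by at most
$$C(1+|r_l|)J/(n\lambda_{\min}^2\delta)=o(1)(1+|r_l|).$$
What remains is $\nu_n(r_l)$ plus $(\sigma_0\sqrt{nh})^{-1}\sum_i\{F(U_i)-F(u_0)\}\chi_i(r_l)$. At a point $r$ with $u_0+hr\in[0,1]$, the latter process has mean
$$\frac1\delta\int_0^r\{F(u_0+ht)-F(u_0)\}\,dt=\tau|r|^p+b_n(r).$$
By (2.1) and Lemma A.2 with $a=q$, its centered part is $O_{\mathrm P_0}(h^q)(1+|r|)^p$ uniformly. This proves (b).

For (c), list the errors on each side of $u_0$ in order of the distance of $U_i$ from $u_0$. Given the design, they remain i.i.d. The process $\nu_n$ is their normalized two-sided partial sum process, evaluated at $(nh)^{-1}\sum_i\chi_i(t)$. This time change converges to $t$ uniformly on compact sets in probability. Donsker's theorem gives convergence on compact sets, and Lemma A.2 controls the tails. □

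**Lemma 5.2.** *Let $R\ge1$, $0\le\eta\le1/e$ and $1\le A\le\infty$. Let $\mathcal T_+\subset[0,\infty)$ and $\mathcal T_-\subset(-\infty,0]$ be closed sets that come within $\eta$ of every point of $[0,A)$ and $(-A,0]$, respectively. Let $\psi\in C^1(\mathbb R)$ satisfy $\psi(0)=0$ and $|\psi'|\le R$. Let $\Psi$ be continuous on $\mathcal T_+\cup\mathcal T_-$, with $\Psi(t)\ge t^2/R-R$ and*
$$\big|\Psi(t)-|t|^p-\psi(t)\big|\le\rho(1+|t|)^{p+2}$$
*for some $\rho\le1$. Then, for a constant $C_R$ depending only on $R$ and $p$,*
$$\Big|\mathrm P\Big(\min_{\mathcal T_+}(W+\Psi)\le\min_{\mathcal T_-}(W+\Psi)\Big)-\mathcal Z(\psi)\Big|\le C_R\Big\{\rho+\sqrt{\eta\log(1/\eta)}+A^{-(2q+1)}\Big\}.$$

**Proof.** Let $\tilde M_\pm$ be the two minima in the display. Let $M_\pm$ be the minima of $W+|t|^p+\psi$ over the two half-lines, and put $\Delta_\pm=|\tilde M_\pm-M_\pm|$. Define
$$S=\sup_t\frac{|W(t)|}{1+|t|},\qquad\Omega=\sup_{|t-t'|\le\eta}\frac{|W(t)-W(t')|}{1+|t|}.$$
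The variable $S$ has all moments. Summing the usual bound for the Brownian modulus of continuity over unit intervals gives $\mathrm E\Omega^2\le C\eta\log(1/\eta)$.

Consider the right half-line, and let $\tilde T$ and $T_+$ be minimizers for $\tilde M_+$ and $M_+$. Evaluation at a point of $\mathcal T_+\cap[0,\eta]$ gives $\tilde M_+\le C_R(1+S)$. The lower bound on $\Psi$ then gives $\tilde T\le C_R(1+S)$. Since $M_+\le0$, we also have $T_+\le1+S+R$.

Evaluation at $\tilde T$ shows that $M_+-\tilde M_+\le\rho(1+\tilde T)^{p+2}$. If $T_+<A$, evaluation at a point of $\mathcal T_+$ within $\eta$ of $T_+$ gives
$$\tilde M_+-M_+\le C_R(1+S)^{p+2}(\rho+\Omega+\eta).$$
If $T_+\ge A$, then $A\le1+S+R$, and
$$\tilde M_+-M_+\le C_R(1+S)^2\le C_R(1+S)^{2q+3}A^{-(2q+1)}.$$
By the Cauchy–Schwarz inequality, $\mathrm E\Delta_+$ is bounded by the right side of the asserted inequality. The same holds for $\mathrm E\Delta_-$.

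The events $\{\tilde M_+\le\tilde M_-\}$ and $\{M_+\le M_-\}$ can differ only if $|M_+-M_-|\le2\max(\Delta_+,\Delta_-)$. The variable $M_-$ is independent of $(M_+,\Delta_+)$ and has a density bounded by $C_R$, by Lemma A.3. Hence
$$\mathrm P(|M_+-M_-|\le2\Delta_+)\le4C_R\mathrm E\Delta_+.$$
The symmetric bound for $\Delta_-$ completes the proof. □

**Lemma 5.3.** *For $\phi\in\mathcal C$, $\ \mathcal Z(\gamma\phi)=1/2-\gamma\mu(\phi)+o(\gamma)$ as $\gamma\downarrow0$. Moreover, (3.1) holds for every $q\ge1$.*

**Proof.** Let $E$ be the event defining $\mathcal Z(0)$. The two minima are independent with the same continuous law, so $\mathrm P(E)=1/2$. The Cameron–Martin formula gives
$$\mathcal Z(\gamma\phi)=\mathrm E\Big[\mathbb 1_E\exp\Big(\gamma\int\phi'\,dW-\tfrac12\gamma^2\|\phi'\|_2^2\Big)\Big].\tag{5.6}$$
The derivative at zero is therefore $\mathrm E[\mathbb 1_E\int\phi'\,dW]$, which is linear in $\phi$. It suffices to identify it when $\phi$ is supported on one half-line.

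Let $\phi$ be supported in $(0,\infty)$, and put $M^\gamma=\min_{t\ge0}\{W(t)+t^p+\gamma\phi(t)\}$. With $F_M$ the distribution function of $M$, we have $\mathcal Z(\gamma\phi)=1-\mathrm EF_M(M^\gamma)$. Since $T$ is unique, $(M^\gamma-M)/\gamma\to\phi(T)$ almost surely, and the quotient is bounded by $\sup|\phi|$. The function $F_M$ is Lipschitz and has derivative $m(M)$ at $M$ almost surely. By dominated convergence, the derivative is $-\mathrm E[m(M)\phi(T)]=-\mu(\phi)$. Reflection gives the same formula on the other half-line.

We have shown that $\mathrm E[\mathbb 1_E\int\phi'\,dW]=-\int k\phi'$ for $\phi\in\mathcal C$. The derivatives of such functions are dense in $\mathbb L_2(\mathbb R)$, so the identity holds with $k$ in place of $\phi'$. Also $k\ne0$, because $m(M)>0$ and $T>0$ almost surely. With the standard normal variable $N=-\int k\,dW/\|k\|_2$, we get the classical bound
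$$\|k\|_2=\mathrm E[\mathbb 1_EN]\le\mathrm E\max(N,0)=(2\pi)^{-1/2}.$$
Equality would force $E=\{N>0\}$ almost surely. Choose a nonzero $\phi\in\mathcal C$ supported in $(0,\infty)$ with $\mu(\phi)=0$, changing its sign if necessary so that $\min\phi<0$. Then $N$ is independent of $\int\phi'\,dW$, and (5.6) would give $\mathcal Z(\gamma\phi)=1/2$ for all $\gamma$. But $M^\gamma\to-\infty$ as $\gamma\to\infty$, so $\mathcal Z(\gamma\phi)\to1$. The inequality is therefore strict. □

**Lemma 5.4.** *Let $q=1$. Almost surely, $H_\tau$ is a continuous, strictly increasing distribution function, and for every $z$ the two minima defining $H_\tau(z)$ are unequal with conditional probability one. The variable $H_\tau(0)$ has a continuous, strictly increasing distribution function on $[0,1]$.*

**Proof.** Let $e(t)=\max(-1,\min(t,1))/\sqrt2$. Write $W=Ne+W^\circ$ and $W_1=N_1e+W_1^\circ$, where $N=\int e'\,dW$ and $N_1=\int e'\,dW_1$. The four components are independent, and $N,N_1$ are standard normal. Let $\Delta(a,z)$ be the minimum over $t\ge0$ minus the minimum over $t\le0$ of
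$$W^\circ(t)+W_1^\circ(t)/\tau+t^2+ae(t)-zt/\tau.$$
By the law of the iterated logarithm, almost surely both minima are negative for all $(a,z)$, and so are attained away from zero. It follows that $\Delta$ is continuous, strictly increasing in $a$ and strictly decreasing in $z$. It has range $\mathbb R$ in each variable.

Its zero set is therefore the graph of an increasing homeomorphism $a=a^*(z)$ of $\mathbb R$. A tie means $N=a^*(z)-N_1/\tau$, which has conditional probability zero, and
$$H_\tau(z)=\mathrm E\big[\Phi(a^*(z)-N_1/\tau)\mid W_1\big].$$
This is continuous and strictly increasing in $z$, with limits $0$ and $1$. For fixed $W_1^\circ$ and $z=0$, it is a decreasing homeomorphism from $N_1\in\mathbb R$ onto $(0,1)$. All assertions follow. □

**Proof of Corollary 3.3.** The limits in (a) follow from (3.2) and the limit law of $\xi_n$. If $\Gamma(r)=O(|r|^\beta)$, then $\omega=O(h^\beta)$. The ratio $h^\beta/\delta\asymp\tau h^{\beta-1}$ tends to zero when $\tau^{2\beta+1}\ll n^{\beta-1}$.

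Under (3.3), $\omega=O(h^2)$, and dominated convergence gives
$$B_n=\tfrac12F''h^2\int t^2K(t)\,dt+o(h^2).\tag{5.7}$$
Also $h^2/\delta=2(4\sigma_0^2\tau^5/(nd^5))^{1/3}$. If $\ell<\infty$, then $B_n/(\delta\|K\|_2)\to\vartheta$ and the remainder in (3.2) is $o_{\mathrm P_0}(\delta)$. If $\ell=\infty$ and $F''\ne0$, both endpoints equal $f_0(x_0)+B_n\{1+o_{\mathrm P_0}(1)\}$. This proves (b). □

**Proof of Corollary 3.4.** Multiplying $\tau$ by $2^{3/2}$ doubles $h$ and preserves Assumption P. Here $h^2\asymp\delta\asymp n^{-2/5}$. Apply (3.2) at both temperatures. By (5.7), the bias terms cancel up to $o(\delta)$, so the center is
$$f_0(x_0)+\frac1{c_0nh}\sum_i\tilde k\Big(\frac{U_i-u_0}h\Big)\varepsilon_i+o_{\mathrm P_0}(\delta).$$
By Lyapunov's theorem, it is asymptotically normal with standard deviation $\delta\|\tilde k\|_2/c_0$. By (3.2), the half-length is $z_{\alpha/2}$ times this quantity, up to $o_{\mathrm P_0}(\delta)$. □

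**Proof of Theorem 3.5.** Here $h\asymp(\tau^2/n)^{1/(2q+1)}$ and $\delta\asymp(n^q\tau)^{-1/(2q+1)}\gg n^{-1/2}$, so the hypotheses imply (5.1). Also $\omega=O(h^{q+1})$, whence $\omega/\delta=O(\tau h)\to0$. Expansion (3.2), proved above for general $q$, shows that the length divided by $\delta$ tends to $2z_{\alpha/2}/(\sqrt{2\pi}c_0)$. It also shows that the coverage tends to
$$2\Phi\big(z_{\alpha/2}/(\sqrt{2\pi}\|k\|_2)\big)-1.$$
By Lemma 5.3, this exceeds $1-\alpha$. □

**Proof of Proposition 3.6.** On $\mathcal F_n(a)$ we have $|\Gamma(r)|\le ad|r|/\tau$. Hence $\omega\le2a\delta$ and $|B_n|\le a\vartheta_0\|K\|_2\delta$. The latter bound is attained asymptotically by $F(u)=d(u-u_0)+(ad/\tau)|u-u_0|$. Theorem 3.2 applies along every sequence from $\mathcal F_n(a)$, and $\mathcal P(z,\vartheta)$ decreases in $|\vartheta|$. This proves (a).

For (b) we use a two-point argument, as in Low [15]. Put $b=(3a)^{1/3}(1-2\alpha)^{2/3}\delta$, and consider
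$$F_0(u)=d(u-u_0),\qquad F_1(u)=F_0(u)+\big(b-(ad/\tau)|u-u_0|\big)_+.$$
Both correspond to members of $\mathcal F_n(a)$ for large $n$. The Kullback–Leibler divergence between the two laws of the data is at most
$$\frac{nb^3\tau}{3ad\sigma_0^2}=\frac{(1-2\alpha)^2}2.$$
By Pinsker's inequality, their total variation distance is at most $1/2-\alpha$. Under $F_0$, a uniformly valid interval thus contains both $0$ and $b$ with probability at least $1-2\alpha-(1/2-\alpha)=1/2-\alpha$. □

## Appendix

**Lemma A.1.** *With probability tending to one, $cn/J\le N_j\le Cn/J$ and $|\bar Y_j|\le C$ for all $j$. Moreover, $\hat\sigma^2-\sigma_0^2=O_{\mathrm P_0}(n^{-1/3})$.*

**Proof.** Since $n/J\ge n^{1/3}$, the first two assertions follow from Bernstein's inequality, the sub-Gaussian tail bound and a union bound. The prior terms in $n\hat\sigma^2$ therefore sum to $O_{\mathrm P_0}(J)$.

Let $P$ be the projection of $\mathbb R^n$ on vectors that are constant within bins, and let $\boldsymbol f=(f_0(X_i))_{i\le n}$. The remaining terms sum to $\|(I-P)(\boldsymbol f+\boldsymbol\varepsilon)\|^2$. Monotonicity gives
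$$\|(I-P)\boldsymbol f\|^2\le(f_0(1)-f_0(0))^2\max_jN_j=O_{\mathrm P_0}(n/J).$$
Conditioning on the design shows that the cross term is $O_{\mathrm P_0}(\sqrt{n/J})$ and that $\|P\boldsymbol\varepsilon\|^2=O_{\mathrm P_0}(J)$. Finally, $\|\boldsymbol\varepsilon\|^2=n\sigma_0^2+O_{\mathrm P_0}(\sqrt n)$. The rate follows from $n^{1/3}\ll J\le n^{2/3}$. □

**Lemma A.2.** *Let $Y_i'$ be the same function of $(U_i,\varepsilon_i)$ for each $i$, with $\mathrm E[Y_1'^2\mid U_1]\le(|U_1-u_0|/h)^{2a}$ for some $a\ge0$. Put*
$$S_n(t)=(nh)^{-1/2}\sum_i\big\{Y_i'\chi_i(t)-\mathrm E[Y_i'\chi_i(t)]\big\}.$$
*Then, for $L\ge1$ and a constant $C$ depending only on $a$,*
$$\mathrm E\sup_{|t|\le L}|S_n(t)|\le CL^{a+1/2},\qquad\mathrm E\sup_{|t|\ge L}\frac{|S_n(t)|}{(1+|t|)^{a+1}}\le CL^{-1/2}.$$

**Proof.** Symmetrize with independent random signs ([20], Lemma 2.3.1). Given the observations, the process on each half-line is then a partial sum process of independent centered variables. Their expected total variance up to $|t|=L$ is at most $L^{2a+1}$. Doob's inequality gives the first bound. Summing it over dyadic ranges gives the second. □

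**Lemma A.3.** *If $\psi\in C^1$, $\psi(0)=0$ and $|\psi'|\le R$, then $\min_{t\ge0}\{W(t)+t^p+\psi(t)\}$ has a density bounded by a constant depending only on $R$ and $p$.*

**Proof.** Write $X(t)=W(t)+t^p+\psi(t)$, and let $S$ be as in the proof of Lemma 5.2. Since $p\ge2$, any $t\ge0$ with $X(t)\le0$ satisfies $t\le1+S+R$.

Fix $y\le0$ and $a>0$, and let $\upsilon$ be the first time that $X$ hits $y$. If $\min X\in[y-a,y]$, then $\upsilon<\infty$ and
$$W(\upsilon+r)-W(\upsilon)+br\ge-a\quad\text{for }0\le r\le1,$$
where $b=p(\upsilon+1)^{p-1}+R$. By the strong Markov property and the formula for the minimum of Brownian motion with drift, the conditional probability of this event is
$$\Phi(b+a)-e^{-2ab}\Phi(b-a)\le(1+2b)a.$$
On $\{\upsilon<\infty\}$ we have $\upsilon\le1+S+R$. Taking expectations gives $\mathrm P(y-a\le\min X\le y)\le C_Ra$, as required. □
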